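# Variational Autoencoders Can Converge While Their Gradients Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for Variational Autoencoders (VAE) trained by Stochastic Gradient Descent (SGD) bound the mean squared gradient of the ELBO by $\mathcal O(\log n/\sqrt n)$, provided the weights stay bounded. We determine what happens without this proviso in a four-parameter Gaussian VAE with soft-clipped outputs and, for instance, Laplace data. Start from any point that beats the collapsed model, with a wide clipping range and a small first step. Then, with high probability, the encoder and decoder converge as functions, but the gradient need not vanish. With step sizes $C/\sqrt n$, its mean square tends to an explicit positive constant for a tanh hidden unit and grows like $n^{1/6}$ for a softsign unit. For more slowly decaying steps, the tanh limit is independent of the step size, the batch size and the number of variational samples. No schedule $n^{-\alpha}$ with $0<\alpha<1$ does better than $n^{-3/7}$. These results follow from a general theorem giving the exact asymptotics of SGD when a hidden unit is driven towards linearity.

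## 1 INTRODUCTION

Variational Autoencoders (Kingma and Welling, 2014) fit a latent variable model by stochastic gradient ascent on the Evidence Lower Bound (ELBO). Since the ELBO is not concave, progress is usually measured by its squared gradient, averaged over the iterations (Ghadimi and Lan, 2013).

Surendran, Godichon-Baggioni and Le Corff (2025) obtain the rate $\mathcal O(\log n/\sqrt n)$ for this criterion. For Deep Gaussian VAE, they verify their assumptions using smooth activations, soft-clipped outputs and a uniform bound on the weights. The first two are design choices. The third is a hypothesis on the trajectory of an unprojected algorithm, which they motivate by the scale of standard initializations. Clipping already makes the ELBO bounded, so one may hope to remove this hypothesis, perhaps at the price of a slower rate.

Weights are known to diverge in some settings. The set of functions realized by a fixed network is not closed (Petersen et al., 2021), and gradient flows can escape to infinity while the loss converges (Gallon et al., 2022; Kranz et al., 2025; see also arXiv:2612.22491). Along a gradient flow, however, the mean squared gradient still tends to zero. Kranz et al. leave SGD open, for lack of control over the Hessian. Patel et al. (2022) show that SGD with square-summable steps either approaches stationarity or diverges. Negative results under weakened smoothness or variance assumptions use specially constructed functions or oracles (Patel and Berahas, 2024; Fazla et al., 2026). Empirically, the loss of a network often stabilizes while its gradient norm stays large (Zhang et al., 2022).

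We show that the hypothesis cannot be removed, and we compute what replaces the rate. Our contributions are as follows.

- We give the exact growth of the weights and the exact asymptotics of the gradient when a hidden unit is driven towards linearity (Theorem 3.1).
- We apply this to a Gaussian VAE, for every initialization better than the collapsed model (Theorem 3.2). With the step sizes of Surendran et al., the ELBO converges, while the mean squared gradient has a positive limit or diverges.
- For steps decaying more slowly than $n^{-1/2}$, we show that smaller steps and larger batches leave the tanh limit unchanged and make the softsign gradient larger.

Several ingredients come from earlier work. The near conservation of the difference between squared outgoing and incoming weights is from Du et al. (2018), and its breaking by finite steps is studied by Kunin et al. (2021). A related equilibrium between noise and weight norm occurs in normalized networks with weight decay (Li et al., 2020). Our energy balance is a nonstationary form of a fluctuation–dissipation relation of Yaida (2019). The confinement argument uses standard tools of stochastic approximation (Kushner and Clark, 1978; Borkar, 1997).

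## 2 NOTATION AND BACKGROUND

**Notations.** We write $x_n\sim x_n'$ if $x_n/x_n'\to1$, and $x_n\asymp x_n'$ if this ratio is eventually bounded above and away from zero. The vector $\theta$ collects all encoder and decoder parameters.

**Background.** For data $X\sim\pi$ and $Z\sim q_\theta(\cdot|X)$, the expected ELBO is
$$\mathcal L(\theta)=\mathbb E[\log p_\theta(X,Z)-\log q_\theta(Z|X)].$$
The pathwise estimator $\widehat\nabla\mathcal L$ differentiates the reparameterized integrand and averages over $B$ fresh observations, with $K$ latent samples for each. SGD is the recursion
$$\theta_{k+1}=\theta_k+\gamma_{k+1}\widehat\nabla\mathcal L(\theta_k),\qquad \gamma_k=C_\gamma(k+k_0)^{-\alpha},\tag{1}$$
with $C_\gamma>0$, $k_0\ge0$ and $0<\alpha<1$. We study
$$\mathcal G_n=\frac1{n+1}\sum_{k=0}^n\|\nabla\mathcal L(\theta_k)\|^2 ,$$
which involves the true gradient, not its estimator. Theorem 3.2 of Surendran et al. gives $\mathbb E\mathcal G_n=\mathcal O(\log n/\sqrt n)$ for $\alpha=1/2$, $k_0=0$ and small $C_\gamma$.

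Their soft-clipping function with range $(-S,S)$ and fixed sharpness $s>0$ is
$$f_S(x)=\frac1s\log\frac{1+e^{s(x+S)}}{1+e^{s(x-S)}}-S .$$
We set $f_\infty(x)=x$. Each $f_S$ is odd, and each derivative of positive order is bounded uniformly in $S$. As $S\to\infty$, $f_S\to f_\infty$ locally uniformly with all derivatives.

## 3 THEORETICAL PROPERTIES OF VAE WITH UNBOUNDED WEIGHTS

### 3.1 Analysis in the General Setting

Single out a hidden unit $v\,\sigma(\langle w,h\rangle)$, with input $h$, incoming weights $w\in\mathbb R^d$ and one outgoing weight $v>0$. Let $\psi$ collect the other parameters, so that $\theta=(v,w,\psi)$. For $j\in\{1,2\}$, put
$$u=vw,\qquad r=v^{-j},\qquad y=(u,\psi).$$
In the following two cases the unit equals $\langle u,h\rangle\,\Phi(r|\langle u,h\rangle|^j)$.

| Activation $\sigma(x)$ | $j$ | $\Phi(x)$ |
|---|---|---|
| $\tanh x$ | 2 | $\tanh(\sqrt x)/\sqrt x$ |
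| softsign, $x/(1+\lvert x\rvert)$ | 1 | $1/(1+x)$ |

The mini-batch objective is therefore a random function of $(y,r)$. It extends to $r=0$, where the unit is linear and $v$ is infinite. Let $F(y,r)=\mathcal L(\theta)$ be its mean and $\hat g=(\hat g_u,\hat g_\psi,\hat g_r)$ its gradient. These coordinates serve only the analysis: SGD acts on $\theta$.

**Assumption 1.** On a relatively open subset $\mathsf O$ of $\{(y,r):r\ge0\}$, the function $F$ is $C^3$ and $\mathbb E\hat g=\nabla F$. Every moment of $\hat g$ is locally bounded on $\mathsf O$, and $\mathbb E[\hat g_u\hat g_u^\top]$ is continuous.

**Assumption 2.** At some point $(y^*,0)\in\mathsf O$,
$$\nabla_yF=0,\qquad \nabla_y^2F\prec0,\qquad \lambda:=-\partial_rF>0,\qquad \Sigma:=\mathbb E[\hat g_u\hat g_u^\top]\ne0 .$$

Assumption 2 says that the model with the linear unit has a nondegenerate local maximum, and that a little of the unit's nonlinearity lowers the objective. Let $H=-\nabla^2_{uu}F(y^*,0)$. The *basin* is the set of $\theta_0$ whose gradient flow $\dot\theta=\nabla\mathcal L(\theta)$ exists for all time, keeps $(y,r)$ in $\mathsf O$, and has $(y^*,0)$ as a limit point.

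With $b=\min(\alpha,1-\alpha)$, define
$$a_n=\left(\frac{j(j+2)\lambda\gamma_n}{b/n+\frac{j+2}2\gamma_n^2\operatorname{tr}\Sigma}\right)^{1/(j+2)},\qquad
\Gamma_n=\frac{\operatorname{tr}(H\Sigma)}2\,\gamma_na_n^4+\frac{j^2\lambda^2}{a_n^{2j+2}} .\tag{2}$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold and let $\theta_0$ lie in the basin. For every $\alpha\in(0,1)$, $\bar C<\infty$ and $\delta>0$, there is $\bar\gamma>0$ with the following property. If $C_\gamma\le\bar C$ and $\gamma_1\le\bar\gamma$, then with probability at least $1-\delta$:*

*(i) $y_n\to y^*$, $v_n\sim a_n\to\infty$, and $\mathcal L(\theta_n)\to F(y^*,0)$;*

*(ii) $\mathcal G_n\sim n^{-1}\sum_{k=1}^n\Gamma_k$;*

*(iii) if $d=1$ and $\alpha\le1/2$, the empirical distribution of $\|\nabla\mathcal L(\theta_k)\|^2/\Gamma_k$, $1\le k\le n$, converges weakly to $\chi_1^2$.*

The theorem covers $k_0=0$ with small $C_\gamma$, and any $C_\gamma$ with large $k_0$. By Fatou's lemma, (ii) gives a lower bound of the same order on $\mathbb E\mathcal G_n$. Part (iii) shows that the effect is not caused by rare spikes. Nor is it an instability, since the step size times the curvature is of order $\gamma_na_n^2\to0$.

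Here is the informal mechanism, for $d=1$ and tanh. At each step, the pull towards linearity raises $v^2-w^2$ by about $4\lambda\gamma/v^2$, and the noise lowers it by about $\gamma^2v^2\Sigma$. The two balance when $\gamma\Sigma v^4=4\lambda$. Meanwhile $w$ fluctuates in a well of curvature $Hv^2$ with noise variance $\Sigma v^2$. This gives a mean squared gradient $\gamma H\Sigma v^4/2=2\lambda H$. Any reduction of the noise is cancelled by further growth of $v$.

### 3.2 Deep Gaussian VAE

Let the data be a Gaussian scale mixture $X=\sqrt W\xi$, with $\xi\sim\mathcal N(0,1)$ independent of $W\ge0$. Assume that $W$ is not constant, has all moments finite, and satisfies $\Lambda:=\mathbb EW>1$. The standard Laplace law is the case where $W$ is exponential with mean 2.

Consider the VAE with prior $\mathcal N(0,1)$, parameters $\theta=(v,w,m,\rho)\in\mathbb R^4$, and
$$p_\theta(x|z)=\mathcal N\big(x;f_S(v\sigma(wz)),1\big),\qquad q_\theta(z|x)=\mathcal N\big(z;f_S(mx),e^{2f_S(\rho)}\big).\tag{3}$$
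Denote its ELBO by $\mathcal L_S$. The point $\theta=0$ is the collapsed model, whose encoder equals the prior. For $S<\infty$, the outputs are bounded and the encoder variance is bounded above and away from zero. The activations are Lipschitz with Lipschitz derivatives. These are the architectural conditions of Surendran et al., here for networks without biases and an input-independent variance.

**Theorem 3.2.** *Let $\sigma$ be tanh or softsign, and let $\mathcal L_\infty(\theta_0)>\mathcal L_\infty(0)$. There is $S_0<\infty$ such that, for all $S\in[S_0,\infty]$ and all $B,K\ge1$, Assumptions 1 and 2 hold and $\theta_0$ lies in the basin, up to sign symmetries. On the event of Theorem 3.1, $\mathcal G_n$ behaves as follows.*

| | tanh | softsign |
|---|---|---|
| $\alpha<1/2$ | $\to2\lambda H$ | $\asymp n^{\alpha/3}$ |
| $\alpha=1/2$ | $\to2\lambda H\,\dfrac{4\Sigma C_\gamma^2}{1+4\Sigma C_\gamma^2}$ | $\asymp n^{1/6}$ |
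| $\alpha>1/2$ | $\asymp n^{1-2\alpha}+n^{-3(1-\alpha)/2}$ | $\asymp n^{(4-7\alpha)/3}+n^{-4(1-\alpha)/3}$ |

*The constants $\lambda$ and $H$ do not depend on the step sizes, $B$ or $K$. As $S\to\infty$, the constants $\lambda,H,\Sigma$ converge to their values at $S=\infty$. For $S=\infty$, the ELBO converges to its global supremum on the same event, $H=1$, and for tanh*
$$\lambda=(\Lambda-1)^3\operatorname{Var}(W)/\Lambda^4 .$$

The admissible initial points form an open set with $0$ in its closure, so a small initialization does not keep the weights bounded. The softsign column also holds for CELU, one of the activations listed by Surendran et al., from an open set of initial points (Appendix B.4).

For standard Laplace data, tanh and $S=\infty$, we get $\lambda=1/4$ and $4\Sigma=(5+2/K)/B$. Hence
$$\mathcal G_n\to\frac12\quad(\alpha<\tfrac12),\qquad\qquad \mathcal G_n\to\frac12\cdot\frac{(5+2/K)C_\gamma^2}{B+(5+2/K)C_\gamma^2}\quad(\alpha=\tfrac12).$$
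The $K$ latent samples share one observation, so $\Sigma$ does not decay like $1/(BK)$, the scaling used by Surendran et al.

For softsign and $\alpha<1/2$, (2) gives $\Gamma_n\sim\lambda H\,(2\lambda/(\gamma_n\Sigma))^{1/3}$. Multiplying the batch size by eight thus doubles the asymptotic squared gradient. Divergence persists for $1/2<\alpha<4/7$, although the Robbins–Monro conditions hold there.

No exponent $\alpha$ restores the rate $\log n/\sqrt n$. The best rate is $n^{-3/7}$ for tanh, at $\alpha=5/7$, and $n^{-4/11}$ for softsign, at $\alpha=8/11$.

## 4 DISCUSSION

Without the bound on the weights, the guarantee of Surendran et al. fails at every rate for their step sizes, even on runs where the model converges. Their conditional result is consistent with this. For weights of size $a$, the curvature and the gradient variance in our example are each of order $a^2$. For tanh, SGD reaches $a\asymp n^{1/8}$, exactly the size at which $a^4/\sqrt n$ stops decaying.

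The example also limits an approach proposed by Kranz et al. (2025), which is to bound the Hessian by a function of the gradient norm along the trajectory. For tanh and $\alpha\le1/2$, the curvature diverges while the gradient norms remain tight, so no such bound holds along SGD.

Our results are asymptotic: the limit $2\lambda H$ appears once $n\gamma_n^2\Sigma$ is large. Theorem 3.1 allows any surrounding architecture that satisfies its assumptions, but treats one linearizing unit with one outgoing weight. If the unit has its own bias and also feeds a trainable bias, the two become redundant at $r=0$ and Assumption 2 fails. We do not treat that case, several linearizing units, or Adam.

# Supplementary Materials

## A CONVERGENCE PROOFS

We write $\gamma=\gamma_{k+1}$, $\Delta$ for the increment from $k$ to $k+1$, and $\mathbb E_k$ for conditional expectation. The symbol $O_*(x)$ denotes a quantity whose conditional $L^p$ norm is $O(x)$ for every $p$.

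Put $\chi=\langle u,\hat g_u\rangle-jr\hat g_r$ and $Q=v^2-\|w\|^2$. By the chain rule, (1) reads
$$\Delta w=\gamma v\hat g_u,\qquad \Delta v=\gamma\chi/v,\qquad \Delta\psi=\gamma\hat g_\psi .$$
This gives the exact identities
$$\Delta u=\gamma v^2\hat g_u+\gamma v^{-2}\chi u+\gamma^2\chi\hat g_u,\tag{4}$$
$$\Delta Q=-2j\gamma r\hat g_r-\gamma^2v^2\|\hat g_u\|^2+\gamma^2v^{-2}\chi^2 .\tag{5}$$
Since $\gamma_k\le\min(\gamma_1,\bar Ck^{-\alpha})$, for every $p>2/\alpha$,
$$\textstyle\sum_k\gamma_k^p\le C_p\gamma_1^{p/2}.\tag{6}$$

### A.1 Proof of Theorem 3.1(i)

We first treat a start close to $(y^*,0)$. We compare $P_k=Q_k^{(j+2)/2}$ with the deterministic sequence
$$T_0=P_0,\qquad T_{k+1}=(1-\kappa_2\gamma^2)T_k+\kappa_1\gamma,$$
where $\kappa_1=j(j+2)\lambda$ and $\kappa_2=\frac{j+2}2\operatorname{tr}\Sigma$.

**Lemma A.1.** *If $\kappa_2\gamma_1^2<1$ and $\gamma_1T_0\le\kappa_1/\kappa_2$, then $\gamma_{k+1}T_k\le\kappa_1/\kappa_2$ for all $k$. Moreover, $T_k$ is nondecreasing and $T_k\sim a_k^{j+2}$.*

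*Proof.* If $T_k\le\kappa_1/(\kappa_2\gamma)$, then $T_k\le T_{k+1}\le\kappa_1/(\kappa_2\gamma)$. As the steps decrease, induction gives the first two claims.

Let $\Pi_k=\prod_{i\le k}(1-\kappa_2\gamma_i^2)^{-1}$. Then
$$\Pi_kT_k-\Pi_{k-1}T_{k-1}=\kappa_1\gamma_k\Pi_k,\qquad \Pi_kk^b-\Pi_{k-1}(k-1)^b\sim\Pi_kk^b(b/k+\kappa_2\gamma_k^2).$$
The ratio of these increments is asymptotic to $a_k^{j+2}/k^b$, which has a finite positive limit. The Stolz–Cesàro theorem concludes. ∎

Set $e_k=P_k/T_k-1$ and $\zeta_k=\nabla_uF(y_k,r_k)$. Define the deterministic gains
$$\eta_k=\gamma_{k+1}T_k^{2/(j+2)},\qquad \varrho_k=\kappa_1\gamma_{k+1}/T_{k+1}.$$
For $T_0\ge1$, Lemma A.1 shows that $\eta_k$, $\gamma_{k+1}$ and $\varrho_k$ are each at most $C\gamma_{k+1}^{1/3}$ and each have a divergent sum.

**Lemma A.2.** *There are $\delta_1,\delta_2,\delta_3>0$ with the following property. Let $\tau$ be the first $k$ with $|e_k|>\delta_1$ or $\|y_k-y^*\|>\delta_2$. If $\|y_0-y^*\|+r_0<\delta_3$, then*
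$$\mathbb P(\tau=\infty,\ y_k\to y^*,\ e_k\to0)\to1\quad\text{as }\gamma_1\to0,$$
*uniformly over starts with bounded $v_0$.*

*Proof.* The constants $C$ below do not depend on the small numbers $\delta_i$ or on $\gamma_1$. For $k<\tau$, we have $r_k\le Cr_0$ and
$$\gamma v^2=\eta\,(1+O(|e|+r)),\qquad \gamma v^{j+2}\le C,\qquad \gamma\le C\eta r .$$

*Truncation.* Replace $\hat g$ by $0$ whenever $\|\hat g\|>\gamma^{-1/8}$. By Markov's inequality and (6), the probability that this happens before $\tau$ tends to zero with $\gamma_1$. The first two conditional moments of $\hat g$ change by $O(\gamma^2)$. We work with the truncated process throughout Appendix A and set all martingale increments to zero after $\tau$.

The increments of $y$, $\log v$ and $\log Q$ are now uniformly small. Thus $v$ and $Q$ remain positive, and local Taylor expansions apply up to and including time $\tau$.

*The recursion for $\zeta$.* By (4), $\Delta(u,\psi,r)=(\gamma v^2\hat g_u,0,0)+O_*(\gamma)$. Therefore
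$$\Delta\zeta=\gamma v^2\,\nabla^2_{uu}F\,\hat g_u+O_*(\gamma+\eta^2).\tag{7}$$
Separating the conditional mean gives
$$\zeta_{k+1}=(I-\eta H)\zeta_k+\eta(b_k+M_{k+1}),\qquad \|b_k\|\le C(\delta_1+\delta_2+r)\|\zeta_k\|+C(r+\eta).\tag{8}$$
Here and below, $M,M',M''$ are martingale differences of size $O_*(1)$.

*The recursion for $\psi$.* Since $H$ is invertible, near $(y^*,0)$ we have
$$\|y-y^*\|\le C(\|\zeta\|+\|\psi-\psi^*\|+r).\tag{9}$$
Let $J\succ0$ be the Schur complement of $H$ in $-\nabla_y^2F(y^*,0)$. Linearizing $\nabla_yF$ and eliminating $u-u^*$ gives
$$\nabla_\psi F=-J(\psi-\psi^*)+O(\|\zeta\|+r+\|y-y^*\|^2).$$
Hence
$$\psi_{k+1}-\psi^*=(I-\gamma J)(\psi_k-\psi^*)+\gamma(b_k'+M_{k+1}'),\tag{10}$$
with $\|b_k'\|\le C\delta_2\|\psi_k-\psi^*\|+C(\|\zeta_k\|+r+\gamma)$.

*The recursion for $e$.* By (5), $\Delta Q/Q=O_*(\gamma/P)$. Also $Q=v^2(1-\|u\|^2v^{-4})$. Expanding $Q^{(j+2)/2}$ yields
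$$\Delta P=\gamma\Big[-j(j+2)\hat g_r-\tfrac{j+2}2\gamma P\|\hat g_u\|^2+O_*(r+\gamma)\Big].$$
Subtract the recursion for $T_k$ and divide by $T_{k+1}$. Since $\gamma P\le C$ and $(1-\kappa_2\gamma^2)T_k/T_{k+1}=1-\varrho$, we obtain
$$e_{k+1}=(1-\varrho)e_k+\varrho(b_k''+M_{k+1}''),\qquad |b_k''|\le\omega(\|y_k-y^*\|+r+\gamma).\tag{11}$$
Here $\omega$ is nondecreasing and $\omega(0+)=0$, by continuity of $\partial_rF$ and $\mathbb E\|\hat g_u\|^2$.

*Confinement.* Apply Lemma C.1 to (8), (10) and (11), with a common constant $c$. Choose $\delta_1$ small, and then $\delta_2\le\delta_1$. We require that the coefficients of $\|\zeta_k\|$ in (8) and of $\|\psi_k-\psi^*\|$ in the bound on $b_k'$ be at most $c/2$ when $r\le\delta_2$. We also require $2\omega(3\delta_2)/c\le\delta_1/2$.

Fix a small $\delta_3$. By (6) and Lemma C.1 with large $p$, the three noise processes $Y$ stay below $\delta_3$ with probability tending to one. On this event, for small $\gamma_1$ and all finite $k\le\tau$:

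1. (8) gives $\|\zeta_k\|\le C\delta_3$;
2. (10) then gives $\|\psi_k-\psi^*\|\le C\delta_3$, so $\|y_k-y^*\|\le C\delta_3$ by (9);
3. (11) gives $|e_k|\le\delta_1/2+2\delta_3$.

For small enough $\delta_3$, this forces $\tau=\infty$. Then $r_k\to0$ and $\eta_k\to0$. The last assertion of Lemma C.1 gives in turn $\zeta_k\to0$, $\psi_k\to\psi^*$, $y_k\to y^*$ and $e_k\to0$. ∎

Now let $\theta_0$ be any point of the basin. At some time $t$ its flow satisfies $\|y-y^*\|+r<\delta_3$. Let $k_1$ be the first index with $\sum_{k\le k_1}\gamma_k\ge t$.

On a compact neighborhood of this piece of the flow, $\nabla\mathcal L$ is Lipschitz and the noise has bounded variance. By Doob's inequality, the accumulated noise up to $k_1$, stopped on leaving the neighborhood, has supremum $O(\sqrt{\gamma_1})$ in $L^2$. The discrete Grönwall inequality then gives $\theta_{k_1}\to\theta(t)$ in probability as $\gamma_1\to0$.

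The schedule after $k_1$ is again of the form (1), so Lemma A.2 applies conditionally on $\theta_{k_1}$. Together with Lemma A.1, this proves (i). A finite shift of the index affects none of the conclusions. Below we take $k_1=0$ and work on the event of Lemma A.2.

### A.2 Proof of Theorem 3.1(ii)

Put $N_k=\|\nabla\mathcal L(\theta_k)\|^2$ and $D_k=v^2\|\zeta\|^2+\|\nabla_\psi F\|^2$. Then $N_k=D_k+(\partial_v\mathcal L)^2$, and
$$\partial_v\mathcal L=\frac{\langle u,\zeta\rangle-jr\partial_rF}{v}=O(\sqrt{N_k}/v^2)+j(\lambda+o(1))v^{-j-1}.$$
Consequently,
$$D_k=(1+o(1))N_k-(1+o(1))j^2\lambda^2a_k^{-2j-2}.\tag{12}$$

For small $r$, let $y^\circ(r)$ be the local maximizer of $F(\cdot,r)$ near $y^*$, and let
$$V(y,r)=F(y^\circ(r),r)-F(y,r).$$
By the implicit function theorem, $V$ is $C^2$. Local strong concavity gives $0\le V\le C\|\nabla_yF\|^2\le CN_k$ and $|\partial_rV|\le C\|\nabla_yF\|$.

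We expand $\mathbb E_k\Delta V$ to second order. We have $\Delta r=-j\gamma v^{-2}r\chi+O_*(\gamma^2)$ and $\mathbb E_k\chi=v\,\partial_v\mathcal L+O(\gamma^2)$. With (4), the first-order term is
$$-\gamma D_k+O(\gamma N_k/v+\gamma^2).$$
Since $\gamma=o(\eta)$, the second-order term and the remainder sum to $\frac12\eta^2(\operatorname{tr}(H\Sigma)+o(1))$. Using (12) and $\eta^2/\gamma\sim\gamma_ka_k^4$,
$$\mathbb E_k\Delta V/\gamma=-(1+o(1))N_k+(1+o(1))\Gamma_k .\tag{13}$$

Let $A_n=\sum_{k<n}N_k$ and $\bar A_n=\sum_{1\le k<n}\Gamma_k$. By (2), $\Gamma_k$ is asymptotic to a positive multiple of $k^\nu$ for some $\nu>-1$. Hence $\bar A_n\asymp n\Gamma_n\to\infty$ and $a_n^4=O(\bar A_n)$.

Let $\mathcal M_n=\sum_{k<n}(\Delta V-\mathbb E_k\Delta V)/\gamma_{k+1}$. We have $\Delta V/\gamma=O_*(v\sqrt{N_k}+\gamma v^4)$ and $\gamma v^2\le C$. The predictable variation therefore satisfies
$$\langle\mathcal M\rangle_n=O\big(a_n^2(A_n+\bar A_n)\big)=O\big((A_n+\bar A_n)^{3/2}\big).$$
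The martingale strong law gives $\mathcal M_n=O(1+\langle\mathcal M\rangle_n^{3/5})$ almost surely. Thus $\mathcal M_n=o(A_n+\bar A_n)$.

Since $V_k\le CN_k$ and $1/\gamma_{k+1}-1/\gamma_k\to0$, summation by parts gives
$$\sum_{k<n}\Delta V/\gamma_{k+1}=V_n/\gamma_n+o(A_n)+O(1).$$
Summing (13), we obtain
$$A_n+V_n/\gamma_n=\bar A_n+o(A_n+\bar A_n).\tag{14}$$
As $V_n\ge0$, this shows $\limsup A_n/\bar A_n\le1$.

For the reverse inequality, fix $t\in(0,1)$. By the upper bound, some $n'\in[tn,n)$ has $N_{n'}=O(\bar A_n/n)$. At this index, $V_{n'}/\gamma_{n'}=O(\bar A_n/(n\gamma_n))=o(\bar A_n)$. Applying (14) at $n'$ gives
$$A_n\ge A_{n'}\ge\bar A_{n'}-o(\bar A_n)\ge(t^{1+\nu}-o(1))\bar A_n .$$
Letting $t\to1$ proves (ii). ∎

### A.3 Proof of Theorem 3.1(iii)

For $\alpha\le1/2$, we have $\eta\asymp\gamma^{j/(j+2)}$. It follows that
$$\gamma=O(\eta^2),\qquad 1/\eta_k=O(k^{1/4}),\qquad \eta_{k+1}/\eta_k=1+O(1/k+\varrho_k)=1+o(\eta_k).$$
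Let $U_k=\zeta_k/\sqrt{\eta_k}$ and $\varphi\in C_c^\infty(\mathbb R)$. By (7) and Taylor's formula,
$$\mathbb E_k\Delta\varphi(U)/\eta_k=-HU_k\varphi'(U_k)+\tfrac12H^2\Sigma\,\varphi''(U_k)+o(1).$$
Summation by parts gives $\sum_{k<n}\Delta\varphi(U)/\eta_k=o(n)$. The martingale part of this sum has predictable variation $O(\sum_{k<n}1/\eta_k)=O(n^{5/4})$, so it is also $o(n)$.

By (ii) on dyadic blocks, $n^{-1}\sum_{k\le n}U_k^2$ is bounded, so the empirical laws of $U_k$ are tight. Using a countable dense family of test functions, almost surely every limit law $\mu$ satisfies
$$\int\big(\tfrac12H\Sigma\,\varphi''(x)-x\varphi'(x)\big)\,\mu(\mathrm dx)=0\quad\text{for all }\varphi\in C_c^\infty(\mathbb R).$$
This is the stationary Ornstein–Uhlenbeck equation, whose only probability solution is $\mathcal N(0,H\Sigma/2)$.

Finally, $\Gamma_k$ is bounded away from zero, while $\partial_v\mathcal L$ and $\nabla_\psi\mathcal L$ tend to zero. Hence $N_k/\Gamma_k=(2+o(1))U_k^2/(H\Sigma)+o(1)$, which proves (iii). ∎

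## B DEEP GAUSSIAN VAE

This appendix proves Theorem 3.2. The table follows by substitution in (2), so it remains to verify the assumptions, compute the constants and identify the basin.

### B.1 Regularity

Take $\mathsf O=\{u>0,\ r\ge0\}$ and $y=(u,m,\rho)$. Up to a constant,
$$F_S=-\frac12\mathbb E\!\int\big[X-f_S(uz\Phi(r|uz|^j))\big]^2q_\theta(z|X)\,\mathrm dz-\frac12\big(\mathbb Ef_S(mX)^2+e^{2f_S(\rho)}\big)+f_S(\rho).$$
The function $\Phi$ is smooth on $[0,\infty)$ with bounded derivatives. In the integral, derivatives in $(u,r)$ fall on the square, and derivatives in $(m,\rho)$ fall on the Gaussian density.

After differentiating, substitute $z=f_S(mX)+e^{f_S(\rho)}\varepsilon$ with $\varepsilon\sim\mathcal N(0,1)$. Each resulting integrand is bounded by a polynomial in $|X|$ and $|\varepsilon|$, locally uniformly on $\mathsf O$ and uniformly in $S$. Thus $F_S$ is smooth, and $F_S\to F_\infty$ locally uniformly with all derivatives.

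The pathwise gradient is continuous in $(y,r)$, converges as $S\to\infty$, and obeys the same kind of bound. This gives Assumption 1 and the convergence of its moments.

### B.2 The Maximum at Infinity

In B.2 and B.3, we take $S=\infty$ and $Z=mX+e^\rho\varepsilon$.

**Lemma B.1.** *For $m>0$, let $\bar x(z)=\mathbb E[X|Z=z]$. Then $\bar x(z)/z$ is even and strictly increasing in $|z|$.*

*Proof.* Conditioning on $W$ gives
$$\bar x(z)/z=\mathbb E\big[mW/(m^2W+e^{2\rho})\,\big|\,Z=z\big].$$
The conditional law of $W$ is an exponential family with parameter $z^2$ and statistic $-1/(2(m^2W+e^{2\rho}))$. The derivative of $\bar x(z)/z$ in $z^2$ is therefore the covariance of two strictly increasing bounded functions of the nonconstant variable $W$. This covariance is positive. ∎

At $r=0$ we recover a Linear VAE (Lucas et al., 2019). Up to a constant,
$$F_\infty(y,0)=-\tfrac12\Lambda\big[(1-um)^2+m^2\big]-\tfrac12(1+u^2)e^{2\rho}+\rho .$$
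For fixed $u$, the Hessian in $(m,\rho)$ is negative definite, and the maximum is at $m=u/(1+u^2)$, $e^{2\rho}=1/(1+u^2)$. The resulting profile is $-\Lambda/(2(1+u^2))-\frac12\log(1+u^2)$, up to a constant. Its only positive critical point is a nondegenerate maximum at $1+u^2=\Lambda$.

The unique critical point with $u>0$ is therefore
$$u^*=\sqrt{\Lambda-1},\qquad m^*=u^*/\Lambda,\qquad e^{2\rho^*}=1/\Lambda .$$
There, $\nabla_y^2F_\infty\prec0$ and $H=\mathbb EZ^2=1$. Moreover,
$$\lambda=|\Phi'(0)|\,u^{j+1}\,\mathbb E\big[(\bar x(Z)/Z-u)Z^2|Z|^j\big].\tag{15}$$
Stationarity in $u$ gives $\mathbb E[(\bar x(Z)/Z-u)Z^2]=0$. By Lemma B.1, the first factor changes sign at a single value $|z|=z_1$. Replacing $|Z|^j$ by $|Z|^j-z_1^j$ leaves (15) unchanged and makes its integrand positive almost surely. Thus $\lambda>0$.

For tanh, $|\Phi'(0)|=1/3$. Put $c_4=\mathbb EX^4-3\Lambda^2=3\operatorname{Var}W$. At $y^*$ we have $\mathbb EZ^4=3+m^4c_4$ and $\mathbb E[XZ^3]=3u+m^3c_4$. Hence
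$$\lambda=\tfrac13(um)^3(1-um)c_4=(\Lambda-1)^3\operatorname{Var}(W)/\Lambda^4 .$$

For either activation, the one-sample gradient in $u$ at $(y^*,0)$ is
$$(X-uZ)Z=uX^2/\Lambda^2+(1-u^2)X\varepsilon/\Lambda^{3/2}-u\varepsilon^2/\Lambda .$$
The law of total variance gives
$$\Sigma=\frac1B\left[\frac{(\Lambda-1)\operatorname{Var}(X^2)}{\Lambda^4}+\frac{1+(\Lambda-1)^2}{K\Lambda^2}\right]>0.\tag{16}$$
This verifies Assumption 2.

### B.3 The Basin

Let $G(z)=v\sigma(wz)$. Then
$$\mathcal L_\infty(\theta)-\mathcal L_\infty(0)=\mathbb E[XG(Z)]-\tfrac12\mathbb EG(Z)^2-\tfrac12(\Lambda m^2+e^{2\rho}-1-2\rho).\tag{17}$$
At $\theta=(t,t,t^2,0)$ this equals $(\Lambda-1+o(1))t^4/2$ as $t\to0$. Admissible initial points thus accumulate at $0$.

The first term of (17) has the sign of $vwm$, so positivity of (17) forces $vwm>0$. Changing the signs of $(v,m)$, or of $(w,m)$, preserves the ELBO and the law of SGD for every $S$. We may therefore assume $v,w,m>0$. These signs persist along the flow.

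**Lemma B.2.** *The function $\mathcal L_\infty$ has no critical point with $v,w,m>0$.*

*Proof.* The ratio $G(z)/z$ decreases in $|z|$. By Lemma B.1, $(\bar x-G)(z)/z$ strictly increases in $|z|$. If $v\,\partial_v\mathcal L_\infty=\mathbb E[((\bar x-G)G)(Z)]$ vanishes, then $(\bar x-G)G$ changes from negative to positive at a single value $|z|=z_2$.

The function $\mathsf e(x)=x\sigma'(x)/\sigma(x)$ equals $2x/\sinh2x$ for tanh and $1/(1+|x|)$ for softsign. It is even and strictly decreasing in $|x|$. Therefore
$$w\,\partial_w\mathcal L_\infty=\mathbb E\big[((\bar x-G)G)(Z)\,(\mathsf e(wZ)-\mathsf e(wz_2))\big]<0 .\qquad∎$$

Consider the flow from $\theta_0$. The ELBO is bounded above, so $\int\|\nabla\mathcal L_\infty\|^2\,\mathrm dt<\infty$. By Cauchy–Schwarz the flow moves $O(\sqrt t)$ in time $t$, and hence exists for all time.

Along the flow, (17) stays above a positive constant. Its first two terms sum to at most $\Lambda/2$, so $(m,\rho)$ is bounded. Also $\|G(Z)\|_{L^2}$ is bounded above and away from zero. Since $|\sigma|\le1$, $v$ is bounded away from zero.

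We next bound $w$, using
$$\partial_w\mathcal L_\infty/v=\mathbb E[XZ\sigma'(wZ)]-v\,\mathbb E[\sigma(wZ)Z\sigma'(wZ)].$$
The density $p$ of $Z$ is uniformly bounded away from zero on $[-1,1]$. The function $\bar x(z)p(z)=\mathbb E[X\mathcal N(z;mX,e^{2\rho})]$ is odd and uniformly Lipschitz, and its $L^1$ norm is at most $\mathbb E|X|$. For large $w$, these facts give the following bounds.

- For tanh, the first expectation is $O(w^{-3})$ and the second is at least $cw^{-2}$.
- For softsign, the first is $O(w^{-2})$ and the second is at least $cw^{-2}\log w$.

In both cases $\partial_w\mathcal L_\infty<0$ for large $w$, so $w$ stays bounded.

It follows that $\|G(Z)\|_{L^2}$ is comparable to $u$. Thus $u$ stays in a compact subset of $(0,\infty)$, and $r=(w/u)^j$ is bounded. Take times tending to infinity along which the gradient tends to zero and $(y,r)$ converges. Lemma B.2 forces $r\to0$. The limit then satisfies $\nabla_yF_\infty=0$, so it is $(y^*,0)$.

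Hence every admissible $\theta_0$ lies in the basin. As the ELBO increases along each of these flows, $F_\infty(y^*,0)=\sup\mathcal L_\infty$.

### B.4 Soft-Clipping and CELU

Choose a box $\mathsf N$ around $(y^*,0)$ that satisfies the derivative conditions of Lemma C.2 for $F_\infty$. By B.3, at some finite time the unclipped flow is inside $\mathsf N$, with $F_\infty$ above its maximum over $\partial\mathsf N$.

All these inequalities are strict. By B.1 and continuous dependence of flows on the vector field, they persist for $F_S$ and its flow when $S\ge S_0$. Lemma C.2 then puts $\theta_0$ in the basin of a point $(y_S^*,0)$, and $y_S^*\to y^*$ as $S\to\infty$.

The constants $\lambda$ and $H$, and the two variance components in (16), converge to their positive limits. Assumption 2 thus holds with $S_0$ independent of $B$ and $K$. This completes the proof of Theorem 3.2. ∎

For CELU, $\sigma(x)=x$ if $x>0$ and $\sigma(x)=e^x-1$ otherwise. With $j=1$, the unit equals $uz\,\Phi(ru\max(-z,0))$, where $\Phi(x)=(1-e^{-x})/x$. Appendices B.1 and B.2 apply, and by symmetry $\lambda$ is one quarter of its softsign value. For large $S$, Lemma C.2 gives a nonempty open subset of the basin.

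## C TECHNICAL LEMMAS

**Lemma C.1.** *Let $A$ be symmetric with $cI\preceq A\preceq c^{-1}I$, where $0<c\le1$. Let $h_k\in(0,c]$ be deterministic, with $\sum h_k=\infty$ and $\sum h_k^p<\infty$ for some $p\ge1$. Let $M_k$ be martingale differences bounded in $L^{2p}$, and define*
$$Y_0=0,\qquad Y_{k+1}=(I-h_kA)Y_k+h_kM_{k+1}.$$
*Then $Y_k\to0$ almost surely, and $\mathbb E\sup_k\|Y_k\|^{2p}\le C\sum_kh_k^p$.*

*Suppose also that, for $k<n$,*
$$x_{k+1}=(I-h_kA)x_k+h_k(b_k+M_{k+1}),\qquad\|b_k\|\le\tfrac c2\|x_k\|+\beta_k,$$
*with $\beta_k\ge0$. Then*
$$\|x_n\|\le\|x_0\|+\tfrac2c\max_{k<n}\beta_k+2\sup_k\|Y_k\|.$$
*Almost surely on the event that the recursion holds for all $k$ and $\beta_k\to0$, we have $x_k\to0$.*

*Proof.* Split time into consecutive blocks $\mathsf I$ with $\sum_{\mathsf I}h_k\in[1,2]$. Let $L_k$ be the partial sum of $h_iM_{i+1}$ from the start of the current block, and let $L_{\mathsf I}$ be its largest norm over that block. The Burkholder and Minkowski inequalities give
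$$\mathbb EL_{\mathsf I}^{2p}\le C\Big(\sum_{\mathsf I}h_k^2\Big)^p\le C\sum_{\mathsf I}h_k^p .$$
Hence $L_{\mathsf I}\to0$ almost surely, and $\mathbb E\sup_{\mathsf I}L_{\mathsf I}^{2p}\le C\sum_kh_k^p$.

Within a block,
$$Y_{k+1}-L_{k+1}=(I-h_kA)(Y_k-L_k)-h_kAL_k .$$
Thus $\|Y_k\|\le\|Y_{\rm start}\|+(1+2/c)L_{\mathsf I}$. At the end of the block, the first term carries an extra factor of at most $e^{-c}$. Iterating over blocks proves both claims about $Y$.

The claims about $x$ follow by iterating
$$\|x_{k+1}-Y_{k+1}\|\le\Big(1-\frac{ch_k}2\Big)\|x_k-Y_k\|+\frac{ch_k}2\Big(\|Y_k\|+\frac{2\beta_k}c\Big).\qquad∎$$

**Lemma C.2.** *Let Assumption 1 hold. Suppose that $\nabla_y^2F\prec0$ and $\partial_rF<0$ on*
$$\mathsf N=\{\|y-\bar y\|\le\delta\}\times[0,\delta]\subset\mathsf O .$$
*Let $\partial\mathsf N$ be the part where $\|y-\bar y\|=\delta$ or $r=\delta$. If $\theta$ has coordinates in $\mathsf N$ and $\mathcal L(\theta)>\max_{\partial\mathsf N}F$, then $F(\cdot,0)$ has a unique critical point $y^*$ in the box, and $\theta$ lies in its basin.*

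*Proof.* The objective increases along the flow, so the flow cannot reach $\partial\mathsf N$. As in B.3, it exists for all time, and its gradient tends to zero along a sequence of times. Pass to a subsequence along which $(y,r)$ converges.

Since $v\,\partial_v\mathcal L-\langle w,\nabla_w\mathcal L\rangle=-jr\,\partial_rF>0$ for $r>0$, the limit has $r=0$. From $\nabla_uF=\nabla_w\mathcal L/v$ and $\nabla_\psi F=\nabla_\psi\mathcal L$, it is a critical point of $F(\cdot,0)$. Strict concavity makes this point unique. ∎
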